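\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\tmT}{\widetilde{\mathcal{T}}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Steady-State Convergence for\\ Constant-Stepsize Nonsmooth Contractive SA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Huo, Chen and Xie proved that the centered and rescaled stationary distribution of contractive stochastic approximation (SA) converges in Wasserstein-2 distance as the stepsize vanishes, even if the mean operator has only one-sided directional derivatives at its fixed point. We give a short, self-contained proof of this theorem. We compare every small stepsize with one Gaussian recursion whose stepsize is held fixed. The comparison needs only an elementary stability inequality, the classical central limit theorem and dominated convergence. It uses second moments, where the original theorem assumes fourth moments. The same argument identifies the limit as the stationary law of a diffusion, and it recovers the known convergence rate for Q-learning.
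\end{abstract}

\section{Introduction}

Stochastic approximation (SA) looks for the fixed point $\theta^*$ of an operator $\mT=\E[\tmT(x_0,\cdot)]$ that can be observed only through noisy samples. With a constant stepsize $\alpha>0$ and i.i.d.\ data $\{x_t\}_{t\ge0}$, its iterates are
\begin{equation}\label{eq:sa}
\theta_{t+1}=\theta_t+\alpha\big(\tmT(x_t,\theta_t)-\theta_t\big),\qquad t\ge0 .
\end{equation}
We consider operators $\mT$ that contract some norm on $\R^d$ but need not be differentiable. The standard example is Q-learning \citep{watkins}, whose operator contains a maximum over actions.

For small $\alpha$, the iterates converge in law to a random vector $\theta^{(\alpha)}$. \emph{Steady-state convergence} is the statement that
\[
Y^{(\alpha)}:=(\theta^{(\alpha)}-\theta^*)/\sqrt\alpha
\]
has a limit $Y$ in law as $\alpha\to0$. The main theorem of \citet[Theorem~2]{zhcx} establishes this, in the Wasserstein distance $W_2$, whenever $\mT$ has one-sided directional derivatives at $\theta^*$. It follows that $\E[\theta^{(\alpha)}]-\theta^*=\sqrt\alpha\,\E[Y]+o(\sqrt\alpha)$. Nonsmooth SA can therefore have a bias of order $\sqrt\alpha$, much larger than the order-$\alpha$ bias of smooth stochastic gradient descent \citep{ddb}.

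\medskip
\noindent\textbf{Our Contributions:} We give a simpler proof of this theorem (Theorem~\ref{thm:main}). It covers the same norms, operators and multiplicative noise, allows a singular noise covariance, and weakens both fourth-moment assumptions to second moments. Section~\ref{sec:proofs} contains the whole proof, including the existence of $\theta^{(\alpha)}$, and uses no result from the SA literature.

The method has two further consequences. First, $\law(Y)$ is the stationary law of a stochastic differential equation (SDE) built from the directional derivative of $\mT$ (Theorem~\ref{thm:limit}). \citet[Section~1.1]{zhcx} had left open whether such an SDE is attached to nonsmooth SA. Second, we obtain a general error bound (Theorem~\ref{thm:rate}) that contains their rate $\mathcal O(\alpha^{1/4})$ for Q-learning.

\subsection{Difficulties in the Existing Proof}

The prelimit coupling proof of \citet{zhcx} uses three couplings. The first replaces the noise by additive Gaussian noise on blocks of about $\alpha^{-1/2}$ steps, and relies on the quantitative central limit theorem (CLT) of \citet{bonis}. The second compares Gaussian recursions with stepsizes $\alpha$ and $\alpha/k$, which gives convergence along rational stepsizes. It needs a fourth-moment bound on the iterates and uniform convergence of the difference quotients of $\mT$ over directions. The third proves continuity in $\alpha$, in order to reach irrational stepsizes. Each coupling is analyzed by expanding a Moreau envelope of the squared norm and bounding the resulting terms one at a time.

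We know of no other proof. The extension to Markovian noise by \citet{zx} reduces its nonsmooth case to i.i.d.\ Gaussian noise and then invokes the theorem of \citet{zhcx}.

\subsection{Coarse-Step Comparison Technique}

We keep two ideas of \citet{zhcx}: coupling a block sum of the noise with a Gaussian vector, and matching many small steps with one large step. We carry out both in a single coupling, and we hold the large step \emph{fixed} while $\alpha\to0$.

\paragraph{Step 1: A Stability Inequality.}
We unroll a contractive recursion, bound its drift by the triangle inequality, and bound its noise by orthogonality. No smoothing of the norm is needed. Separating the averaged noise from the drift is an idea found in \citet{bravo} and \citet{chandak}. Our version, Lemma~\ref{lem:stab}, serves three purposes: it gives the stationary law, its second moment, and the comparison in Step~2.

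\paragraph{Step 2: Comparison with a Coarse Gaussian Recursion.}
Fix $h\in(0,1]$. A block of $\lfloor h/\alpha\rfloor$ rescaled SA steps equals one step of size $h$, up to an error $\mathcal O(h^{3/2})$. Step~1 then compares $\law(Y^{(\alpha)})$ with the stationary law $\nu_h$ of a Gaussian recursion that does not involve $\alpha$.

\paragraph{Step 3: The Cauchy Property.}
Letting $\alpha\to0$ gives
\[
\limsup_{\alpha\to0}W_2\big(\law(Y^{(\alpha)}),\nu_h\big)\le C\sqrt h .
\]
Since $h$ is arbitrary, the laws $\law(Y^{(\alpha)})$ are Cauchy.

\medskip
Fixing $h$ removes the other difficulties. The blocks grow long, so the classical CLT suffices. The error in the directional derivative is integrated against the fixed law $\nu_h$, so dominated convergence suffices. All small stepsizes are compared with the same law, so rational stepsizes play no special role.

\subsection{Notations}\label{sec:notation}

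Let $\|\cdot\|_c$ be a norm on $\R^d$. Choose $\ell,u>0$ with $\ell\|\cdot\|_2\le\|\cdot\|_c\le u\|\cdot\|_2$, and put $\kappa=u/\ell$. For a random vector $X$, we write $\law(X)$ for its law and
\[
\|X\|:=\big(\E\|X\|_c^2\big)^{1/2}.
\]
Square-integrable vectors $\xi_j$ are \emph{orthogonal} if $\E[\xi_i^\top\xi_j]=0$ for $i\ne j$. Martingale differences are an example. For orthogonal vectors, the Pythagorean identity in the Euclidean norm gives
\begin{equation}\label{eq:orth}
\Big\|\sum_j\xi_j\Big\|\le\kappa\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}.
\end{equation}

Let $\cP_2$ be the set of laws on $\R^d$ with finite second moment, and let $W_2(\mu,\nu)$ be the infimum of $\|X-X'\|$ over couplings $X\sim\mu$, $X'\sim\nu$. We use three textbook facts \citep[Theorems~4.1, 6.18 and~6.9]{villani}. The infimum is attained. The space $(\cP_2,W_2)$ is complete. Convergence in $W_2$ is equivalent to weak convergence together with convergence of $\E\|X\|_2^2$, and it implies convergence of the integrals of continuous functions of at most quadratic growth.

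The letter $C$ denotes a constant that may change from line to line. It never depends on $\alpha$, $h$ or a time index.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:results} states the model and results, and Section~\ref{sec:q} treats rates and Q-learning. Section~\ref{sec:proofs} proves the main theorem. The appendices discuss related work and prove the two further consequences.

\section{Nonsmooth Contractive SA with I.I.D.\ Noise}\label{sec:results}

\subsection{Model Setup}

The map $\tmT$ in \eqref{eq:sa} is jointly measurable, and $\theta_0$ is independent of the data.

\begin{assumption}[Contraction]\label{as:contr}
For some $\gamma\in(0,1)$, we have $\|\mT(\theta)-\mT(\theta')\|_c\le\gamma\|\theta-\theta'\|_c$ for all $\theta,\theta'\in\R^d$.
\end{assumption}

Let $\theta^*$ be the unique fixed point of $\mT$. The vectors $w_t:=\tmT(x_t,\theta^*)-\theta^*$ are i.i.d.\ and centered.

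\begin{assumption}[Second Moments]\label{as:noise}
We have $\sigma:=\|w_0\|<\infty$, and for some $L\ge0$,
\[
\|\tmT(x_0,\theta)-\tmT(x_0,\theta')\|\le L\|\theta-\theta'\|_c\qquad\text{for all }\theta,\theta'\in\R^d .
\]
\end{assumption}

Theorem~2 of \citet{zhcx} assumes both conditions with fourth moments. That implies Assumption~\ref{as:noise} by Jensen's inequality. We write $\Sigma$ for the covariance matrix of $w_0$.

The rescaled iterates $Y_t:=(\theta_t-\theta^*)/\sqrt\alpha$ satisfy
\begin{equation}\label{eq:Y}
Y_{t+1}=(1-\alpha)Y_t+\alpha H_\alpha(Y_t)+\sqrt\alpha\,\big(w_t+e_t(Y_t)\big),
\end{equation}
where
\[
H_\alpha(y):=\frac{\mT(\theta^*+\sqrt\alpha\,y)-\theta^*}{\sqrt\alpha},\qquad
e_t(y):=\tmT(x_t,\theta^*+\sqrt\alpha\,y)-\tmT(x_t,\theta^*)-\sqrt\alpha\,H_\alpha(y).
\]
The map $H_\alpha$ is a $\gamma$-contraction with $H_\alpha(0)=0$. Also, $e_t(0)=0$ and $\E[e_t(y)]=0$ for every $y$. If $(U,U')$ is square-integrable and independent of $x_t$, then conditioning on $(U,U')$ gives
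\begin{equation}\label{eq:e}
\|e_t(U)-e_t(U')\|\le K\sqrt\alpha\,\|U-U'\|,\qquad K:=L+1 .
\end{equation}
Hence, if $Y_0$ is square-integrable, so is every $Y_t$, and $e_t(Y_t)$ and $w_t+e_t(Y_t)$ are martingale differences. Throughout, we set
\[
\rho:=\sqrt\gamma,\qquad \alpha_0:=\Big(\frac{\rho-\gamma}{\kappa K}\Big)^2<1,\qquad M:=\frac{\kappa\sigma}{1-\rho}.
\]

\subsection{Moment Bound and Convergence to Stationarity}

The first result shows that $Y^{(\alpha)}$ is well defined. It is Theorem~1 of \citet{zhcx} with explicit constants, and we reprove it in Section~\ref{sec:pf-stat}.

\begin{theorem}[Distributional Convergence]\label{thm:stat}
Let Assumptions~\ref{as:contr} and~\ref{as:noise} hold, and let $0<\alpha\le\alpha_0$. Then \eqref{eq:Y} has a unique stationary law $\mu_\alpha=\law(Y^{(\alpha)})$, and $\|Y^{(\alpha)}\|\le M$. If $\law(Y_0)\in\cP_2$, then
\[
W_2^2\big(\law(Y_t),\mu_\alpha\big)\le\gamma^{-2}\big(1-(1-\rho)\alpha\big)^t\,W_2^2\big(\law(Y_0),\mu_\alpha\big),\qquad t\ge0 .
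\]
\end{theorem}

\subsection{Steady-State Convergence and the Limit Law}

We use the same class of nonsmooth operators as \citet{zhcx}.

\begin{assumption}[Directional Derivatives]\label{as:dir}
For every $v$ with $\|v\|_2=1$, the limit $G(v):=\lim_{s\downarrow0}\big(\mT(\theta^*+sv)-\mT(\theta^*)\big)/s$ exists.
\end{assumption}

Equivalently, $H(y):=\lim_{\alpha\to0}H_\alpha(y)$ exists for every $y$, with $H(0)=0$ and $H(y)=\|y\|_2\,G(y/\|y\|_2)$ otherwise. The map $H$ is positively homogeneous. It is a pointwise limit of $\gamma$-contractions, so it is a $\gamma$-contraction.

For $h\in(0,1]$, define the \emph{coarse recursion}
\begin{equation}\label{eq:Z}
Z_{k+1}=(1-h)Z_k+hH(Z_k)+\sqrt h\,N_k,\qquad N_k\ \text{i.i.d.\ }\cN(0,\Sigma).
\end{equation}
It has the form \eqref{eq:Y} with $e_t\equiv0$. The proof of Theorem~\ref{thm:stat} shows that it converges to a unique stationary law $\nu_h\in\cP_2$. The next proposition is the only comparison we need.

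\begin{proposition}[Coarse-Step Comparison]\label{prop:comp}
Let Assumptions~\ref{as:contr}--\ref{as:dir} hold, and let $h\in(0,1]$ and $0<\alpha\le\min(\alpha_0,h^2)$. Put $n=\lfloor h/\alpha\rfloor$ and $S=\sqrt{\alpha/h}\,\sum_{t=0}^{n-1}w_t$, and let $Z\sim\nu_h$. Then
\begin{equation}\label{eq:comp}
W_2(\mu_\alpha,\nu_h)\le C\Big(\sqrt h+\|H_\alpha(Z)-H(Z)\|+W_2\big(\law(S),\cN(0,\Sigma)\big)\Big),
\end{equation}
where $C$ depends only on $\gamma,\kappa,L$ and $\sigma$.
\end{proposition}

For fixed $h$, the last two terms vanish as $\alpha\to0$. This yields the main theorem.

\begin{theorem}[Steady-State Convergence]\label{thm:main}
Under Assumptions~\ref{as:contr}--\ref{as:dir}, there is a unique law $\mu=\law(Y)\in\cP_2$ such that
\[
\lim_{\alpha\to0}W_2\big(\law(Y^{(\alpha)}),\law(Y)\big)=0 .
\]
It depends only on $H$ and $\Sigma$, and hence only on $\mT$ and $\operatorname{Var}(\tmT(x_0,\theta^*))$. Moreover,
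\begin{equation}\label{eq:bias}
\E[\theta^{(\alpha)}]=\theta^*+\sqrt\alpha\,\E[Y]+o(\sqrt\alpha).
\end{equation}
\end{theorem}

The next theorem describes the limit. Parts~2 and~3 are due to \citet[Theorem~3]{zhcx}. We include them to show that they also hold with second moments.

\begin{theorem}[Limit and Bias Characterization]\label{thm:limit}
Under Assumptions~\ref{as:contr}--\ref{as:dir}, the following hold.
\begin{enumerate}
\item With $B$ a standard Brownian motion in $\R^d$, $\mu$ is the unique stationary law of
\begin{equation}\label{eq:sde}
dX_s=\big(H(X_s)-X_s\big)\,ds+\Sigma^{1/2}\,dB_s .
\end{equation}
\item If $\mT$ is differentiable at $\theta^*$, then $\E[Y]=0$.
\item If $\Sigma$ is positive definite and some coordinate of $H$ has two distinct subgradients, or two distinct supergradients, at $0$, then $\E[Y]\ne0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}.

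\section{Convergence Rate and Application to Q-learning}\label{sec:q}

Taking $h=\sqrt\alpha$ in Proposition~\ref{prop:comp} gives a rate. This is the only place where we use a fourth moment or a quantitative CLT. The proof is in Appendix~\ref{app:rate}.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Let Assumptions~\ref{as:contr}--\ref{as:dir} hold, and suppose $\E\|w_0\|_c^4<\infty$. Then, for $\alpha\le\alpha_0$,
\[
W_2(\mu_\alpha,\mu)\le C\big(\alpha^{1/4}+\|H_\alpha(Y)-H(Y)\|\big).
\]
If, in addition,
\begin{equation}\label{eq:rem}
\|\mT(\theta^*+v)-\theta^*-H(v)\|_c\le C\|v\|_c^{3/2}
\end{equation}
for all $v$ near $0$, then $W_2(\mu_\alpha,\mu)=\mathcal O(\alpha^{1/4})$, and the remainder in \eqref{eq:bias} is $\mathcal O(\alpha^{3/4})$.
\end{theorem}

Consider now the Q-learning model of \citet[Section~3]{zhcx}, with finitely many states $s$ and actions $a$ and a discount factor $\lambda\in(0,1)$:
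\[
q_{t+1}=q_t+\alpha D_t\big(r_t+\lambda P_tf(q_t)-q_t\big),\qquad f_s(q):=\max_a q(s,a).
\]
The triples $(D_t,P_t,r_t)$ are i.i.d., and their three components are independent and have finite fourth moments. The matrix $D=\E[D_0]$ is diagonal with diagonal entries in $(0,1]$, and $P=\E[P_0]$ is row-stochastic. Let $q^*$ be the optimal Q-function and $q^{(\alpha)}$ the stationary iterate. We recover their Theorem~4.

\begin{corollary}[Q-learning]
In this model, $W_2(\mu_\alpha,\mu)=\mathcal O(\alpha^{1/4})$ and $\E[q^{(\alpha)}]=q^*+\sqrt\alpha\,\E[Y]+\mathcal O(\alpha^{3/4})$.
\end{corollary}

\begin{proof}
The mean operator is $\mT(q)=(I-D)q+D(\E[r_0]+\lambda Pf(q))$. Since $f$ is nonexpansive in $\|\cdot\|_\infty$, Assumption~\ref{as:contr} holds in that norm with $\gamma=1-(1-\lambda)\min_iD_{ii}$. By independence, $D_0P_0$ and $D_0r_0$ have finite fourth moments. This gives Assumption~\ref{as:noise} and $\E\|w_0\|_\infty^4<\infty$.

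For small $v$, the difference $f_s(q^*+v)-f_s(q^*)$ is the maximum of $v(s,a)$ over the maximizers $a$ of $q^*(s,\cdot)$. So $\mT(q^*+v)-q^*$ agrees near $0$ with a positively homogeneous map. Hence Assumption~\ref{as:dir} holds, and the left side of \eqref{eq:rem} vanishes near $0$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

All the proofs rest on the following inequality. The terms $F_k$ in it may depend on the noise in any way.

\begin{lemma}[Stability]\label{lem:stab}
Let $h\in(0,1]$ and $a,b\ge0$. Suppose that square-integrable random vectors satisfy
\[
\Delta_{k+1}=(1-h)\Delta_k+hF_k+\sqrt h\,\xi_k,\qquad k\ge0,
\]
where the $\xi_k$ are orthogonal and
\[
\|F_k\|\le\gamma\|\Delta_k\|+a,\qquad \kappa\|\xi_k\|\le(\rho-\gamma)\|\Delta_k\|+b .
\]
Then, for all $k\ge0$,
\[
\|\Delta_k\|^2\le\gamma^{-2}\big(1-(1-\rho)h\big)^k\|\Delta_0\|^2+\Big(\frac{a+b}{1-\rho}\Big)^2 .
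\]
\end{lemma}

\begin{proof}
Write $\delta_k=\|\Delta_k\|$, $r=(a+b)/(1-\rho)$ and $p_{kj}=h(1-h)^{k-1-j}$ for $0\le j<k$. Then $(1-h)^k+\sum_{j<k}p_{kj}=1$, and
\begin{equation}\label{eq:unroll}
\Delta_k=(1-h)^k\Delta_0+\sum_{j<k}p_{kj}F_j+\sum_{j<k}\sqrt h\,(1-h)^{k-1-j}\xi_j .
\end{equation}
Define the weighted mean square
\[
A_k:=(1-h)^k(\delta_0/\gamma)^2+\sum_{j<k}p_{kj}\delta_j^2,\qquad\text{so that}\qquad A_{k+1}=(1-h)A_k+h\delta_k^2 .
\]
The square of the coefficient of $\xi_j$ in \eqref{eq:unroll} is at most $p_{kj}$. The triangle inequality and \eqref{eq:orth} therefore give
\[
\delta_k\le\gamma\Big[(1-h)^k\frac{\delta_0}{\gamma}+\sum_{j<k}p_{kj}\delta_j\Big]+a+\Big(\sum_{j<k}p_{kj}\big((\rho-\gamma)\delta_j+b\big)^2\Big)^{1/2}.
\]
The square bracket is at most $\sqrt{A_k}$ by Jensen's inequality. The last term is at most $(\rho-\gamma)\sqrt{A_k}+b$ by Minkowski's inequality. Thus $\delta_k\le\rho\sqrt{A_k}+(1-\rho)r$, and convexity of the square gives
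\begin{equation}\label{eq:dA}
\delta_k^2-r^2\le\rho\,(A_k-r^2).
\end{equation}
Substituting this into the recursion for $A_k$ yields $A_{k+1}-r^2\le(1-(1-\rho)h)(A_k-r^2)$. Hence $A_k-r^2\le(1-(1-\rho)h)^kA_0$, and \eqref{eq:dA} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat} (Distributional Convergence)}\label{sec:pf-stat}

Let $\Phi:\cP_2\to\cP_2$ send $\law(Y_0)$ to $\law(Y_1)$. Run two copies $Y_t,Y_t'$ of \eqref{eq:Y} on the same data, starting from an optimal coupling of $\pi,\pi'\in\cP_2$ that is independent of the data. Apply Lemma~\ref{lem:stab} with $h=\alpha$, $a=b=0$ and
\[
\Delta_t=Y_t-Y_t',\qquad F_t=H_\alpha(Y_t)-H_\alpha(Y_t'),\qquad \xi_t=e_t(Y_t)-e_t(Y_t').
\]
The $\xi_t$ are martingale differences, and they satisfy the required bound by \eqref{eq:e}, since $\kappa K\sqrt\alpha\le\rho-\gamma$. We obtain
\[
W_2^2(\Phi^t\pi,\Phi^t\pi')\le\gamma^{-2}\big(1-(1-\rho)\alpha\big)^tW_2^2(\pi,\pi').
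\]
So a power of $\Phi$ is a strict contraction of the complete space $\cP_2$. Therefore $\Phi$ has a unique fixed point $\mu_\alpha$, and taking $\pi'=\mu_\alpha$ gives the stated rate. The chain converges weakly to $\mu_\alpha$ from every point, and hence from every initial law. So there is no other stationary law.

Next start from $Y_0=0$. Lemma~\ref{lem:stab} with $\Delta_t=Y_t$, $F_t=H_\alpha(Y_t)$, $\xi_t=w_t+e_t(Y_t)$, $a=0$ and $b=\kappa\sigma$ gives $\|Y_t\|\le M$. Letting $t\to\infty$ gives $\|Y^{(\alpha)}\|\le M$.

The restriction $\alpha\le\alpha_0$ served only to control $e_t$. The same proof therefore applies to \eqref{eq:Z} for every $h\in(0,1]$. \qed

\subsection{Proof of Proposition~\ref{prop:comp} (Coarse-Step Comparison)}

\paragraph{One block is one coarse step.}
Start \eqref{eq:Y} from $Y_0\sim\mu_\alpha$. Then $\|Y_t\|\le M$ and $\|e_t(Y_t)\|\le KM\sqrt\alpha$ for all $t$. The map $g(y):=H_\alpha(y)-y$ is $2$-Lipschitz and vanishes at $0$, and
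\begin{equation}\label{eq:sum}
Y_t-Y_0=\alpha\sum_{j<t}g(Y_j)+\sqrt\alpha\sum_{j<t}\big(w_j+e_j(Y_j)\big).
\end{equation}
Since $n\alpha\le h\le1$, inequality \eqref{eq:orth} gives
\[
\|Y_t-Y_0\|\le2Mh+\kappa(\sigma+KM)\sqrt h\le C\sqrt h,\qquad 0\le t\le n .
\]
Put $S_k=\sqrt{\alpha/h}\,\sum_{t=kn}^{(k+1)n-1}w_t$, and define $R_k$ by
\begin{equation}\label{eq:block}
Y_{(k+1)n}=(1-h)Y_{kn}+hH_\alpha(Y_{kn})+\sqrt h\,S_k+R_k .
\end{equation}
By \eqref{eq:sum} with $t=n$,
\[
R_0=\alpha\sum_{t<n}\big(g(Y_t)-g(Y_0)\big)+(n\alpha-h)\,g(Y_0)+\sqrt\alpha\sum_{t<n}e_t(Y_t).
\]
These three terms have norms at most $Ch^{3/2}$, $2M\alpha$ and $\kappa KM\sqrt{\alpha h}$, the last by \eqref{eq:orth}. Stationarity and $\alpha\le h^2$ now give
\[
\|R_k\|=\|R_0\|\le Ch^{3/2}\qquad\text{for all }k .
\]

\paragraph{The coupling.}
The vectors $S_k$ are i.i.d.\ copies of $S$. Fix an optimal coupling of $\law(S)$ and $\cN(0,\Sigma)$. For each $k$, use fresh randomness to draw $N_k$ from its conditional law given $S_k$ under this coupling. The pairs $(S_k,N_k)$ are then i.i.d. Run \eqref{eq:Z} with these $N_k$, from a point $Z_0\sim\nu_h$ independent of everything else. Then $Y_{kn}\sim\mu_\alpha$ and $Z_k\sim\nu_h$ for every $k$.

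Subtracting \eqref{eq:Z} from \eqref{eq:block} shows that $\Delta_k=Y_{kn}-Z_k$ obeys the recursion of Lemma~\ref{lem:stab} with
\[
F_k=\big(H_\alpha(Y_{kn})-H_\alpha(Z_k)\big)+\big(H_\alpha(Z_k)-H(Z_k)\big)+R_k/h,\qquad \xi_k=S_k-N_k .
\]
The $\xi_k$ are independent and centered, so they are orthogonal. The hypotheses of the lemma hold with
\[
a=\|H_\alpha(Z)-H(Z)\|+C\sqrt h,\qquad b=\kappa\,W_2\big(\law(S),\cN(0,\Sigma)\big).
\]
Since $W_2(\mu_\alpha,\nu_h)\le\|\Delta_k\|$ for every $k$, letting $k\to\infty$ gives $W_2(\mu_\alpha,\nu_h)\le(a+b)/(1-\rho)$. This is \eqref{eq:comp}. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Steady-State Convergence)}

Fix $h\in(0,1]$ and let $\alpha\to0$ in \eqref{eq:comp}. The law $\nu_h\in\cP_2$ of $Z$ does not depend on $\alpha$, and $\|H_\alpha(Z)-H(Z)\|_c\le2\|Z\|_c$. So $\|H_\alpha(Z)-H(Z)\|\to0$ by dominated convergence.

Also, $n\to\infty$ and $n\alpha/h\to1$. Thus $S$ converges in law to $\cN(0,\Sigma)$ by the classical CLT, and its covariance $(n\alpha/h)\Sigma$ converges to $\Sigma$. Hence $W_2(\law(S),\cN(0,\Sigma))\to0$. We conclude that
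\begin{equation}\label{eq:limsup}
\limsup_{\alpha\to0}W_2(\mu_\alpha,\nu_h)\le C\sqrt h .
\end{equation}

By the triangle inequality, $\limsup_{\alpha,\alpha'\to0}W_2(\mu_\alpha,\mu_{\alpha'})\le2C\sqrt h$. This holds for every $h\in(0,1]$, so the left side is zero. By completeness, $\mu_\alpha$ converges to a unique $\mu\in\cP_2$. Now \eqref{eq:limsup} reads
\begin{equation}\label{eq:nu}
W_2(\mu,\nu_h)\le C\sqrt h .
\end{equation}
Thus $\mu=\lim_{h\to0}\nu_h$, which depends only on $H$ and $\Sigma$. Finally, $\|\E[Y^{(\alpha)}]-\E[Y]\|_c\le W_2(\mu_\alpha,\mu)$, which gives \eqref{eq:bias}. \qed

\section{Conclusion}

Steady-state convergence of nonsmooth contractive SA follows from one stability inequality and one coupling, once the comparison stepsize is held fixed. The argument needs only second moments and identifies the limit. Two questions are not addressed here.
\begin{itemize}
\item We use independence of the data to obtain orthogonal errors. It would be useful to know whether the same comparison shortens the Markovian analysis of \citet{zx}.
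\item The exponent $1/4$ in Theorem~\ref{thm:rate} balances the errors $\sqrt h$ and $\sqrt{\alpha/h}$. We do not claim that it is sharp.
\end{itemize}

\appendix

\section{Additional Related Work}

\subsection{Results on Contractive SA}

The Moreau envelope was brought to contractive SA by \citet{cmss}. \citet{chandak} obtains mean-square and concentration bounds for decreasing stepsizes without it, using the averaged noise sequence of \citet{bravo}. That sequence corresponds to the last sum in \eqref{eq:unroll}. Lemma~\ref{lem:stab} is a constant-stepsize variant of this approach that allows an error in the drift. Constructing the stationary law by running two chains on the same data is standard; see \citet{ddb} and \citet{zhcx}.

\subsection{Results on Steady-State Convergence}

For smooth dynamics the limit is Gaussian; see \citet{pflug} and \citet{cmm}. Rates are given by \citet{wang}, \citet{zx} and \citet{seo}. The last of these also combines contraction with blocks of fixed rescaled duration, but it linearizes the drift and compares with a known Gaussian target. \citet{liwu} obtain $W_2$ approximations under second moments when the roots are locally linearizable. In the setting of Theorem~\ref{thm:main}, the drift need not have a linearization and the limit need not be Gaussian.

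\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Write $g_0(y)=H(y)-y$. This map is $2$-Lipschitz and vanishes at $0$.

\paragraph{Part 1.}
Since $g_0$ is Lipschitz, \eqref{eq:sde} has unique strong solutions, and its semigroup $(\Psi_s)_{s\ge0}$ preserves $\cP_2$. Two solutions driven by the same Brownian motion satisfy
\[
e^s(X_s-X_s')=X_0-X_0'+\int_0^se^\tau\big(H(X_\tau)-H(X_\tau')\big)\,d\tau .
\]
Gr\"onwall's inequality gives $\|X_s-X_s'\|_c\le e^{-(1-\gamma)s}\|X_0-X_0'\|_c$. So $\Psi_1$ has a unique fixed point $\pi\in\cP_2$. Each $\Psi_s\pi$ is also fixed by $\Psi_1$, so $\pi$ is stationary. Solutions converge weakly to $\pi$ from every point, so no other law is stationary.

Let $X_0\sim\pi$. Then $\|X_s-X_0\|\le2s\|X_0\|+\|\Sigma^{1/2}B_s\|\le C\sqrt s$ for $s\le1$. With $N_k=h^{-1/2}\Sigma^{1/2}(B_{(k+1)h}-B_{kh})$, we have
\[
X_{(k+1)h}=(1-h)X_{kh}+hH(X_{kh})+\sqrt h\,N_k+\int_{kh}^{(k+1)h}\big(g_0(X_s)-g_0(X_{kh})\big)\,ds .
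\]
By stationarity, the integral has norm at most $Ch^{3/2}$. Run \eqref{eq:Z} with these $N_k$ from an independent $Z_0\sim\nu_h$. Lemma~\ref{lem:stab} with $\Delta_k=X_{kh}-Z_k$, $\xi_k=0$, $a=C\sqrt h$ and $b=0$ gives $W_2(\pi,\nu_h)\le C\sqrt h$. Letting $h\to0$ and using \eqref{eq:nu}, we get $\pi=\mu$.

\paragraph{Parts 2 and 3.}
We apply the argument of \citet{zhcx} to the coarse recursion. Taking expectations in \eqref{eq:Z} at stationarity gives $\E[Z]=\E[H(Z)]$ for $Z\sim\nu_h$. By \eqref{eq:nu},
\[
\E[Y]=\E[H(Y)].
\]
If $\mT$ is differentiable at $\theta^*$, then $H$ is linear. So $\E[Y]$ is a fixed point of the contraction $H$, and it equals $0$.

For Part~3, let $z_1\ne z_2$ be subgradients at $0$ of the $i$-th coordinate of $H$. That is, $[H(y)]_i\ge z_j^\top y$ for all $y$ and $j=1,2$. The case of supergradients is symmetric. Suppose that $\E[Y]=0$. Then both variables $[H(Y)]_i-z_j^\top Y$ are nonnegative and have mean zero, so they vanish almost surely. Hence $\zeta^\top Y=0$ almost surely, where $\zeta=z_1-z_2\neq0$.

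On the other hand, stationarity in \eqref{eq:Z} gives
\[
\E[(\zeta^\top Z)^2]=\E\big[(\zeta^\top Z+h\,\zeta^\top g_0(Z))^2\big]+h\,\zeta^\top\Sigma\zeta ,
\]
and therefore $\zeta^\top\Sigma\zeta\le-2\,\E[(\zeta^\top Z)(\zeta^\top g_0(Z))]$. By \eqref{eq:nu}, the right side tends to $-2\,\E[(\zeta^\top Y)(\zeta^\top g_0(Y))]=0$ as $h\to0$. This contradicts the positive definiteness of $\Sigma$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We use the following result of \citet[Theorem~1]{bonis}. If $U_1,U_2,\dots$ are i.i.d.\ centered random vectors with identity covariance and finite fourth moment, then
\[
W_2\Big(\law\Big(n^{-1/2}\sum_{i=1}^nU_i\Big),\cN(0,I)\Big)\le Cn^{-1/2},
\]
where $C$ does not depend on $n$. The vectors $w_t$ lie almost surely in the range of $\Sigma$. A linear change of variables on that range gives the same bound for $w_t$ and $\cN(0,\Sigma)$.

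Take $h=\sqrt\alpha$ in Proposition~\ref{prop:comp}, so that $n=\lfloor\alpha^{-1/2}\rfloor\ge\alpha^{-1/2}/2$. The vector $S$ equals $n^{-1/2}\sum_{t<n}w_t$ times the factor $\sqrt{n\alpha/h}\in[1-\sqrt\alpha,1]$. Hence $W_2(\law(S),\cN(0,\Sigma))\le C\alpha^{1/4}$. Since $H_\alpha-H$ is $2$-Lipschitz,
\[
\|H_\alpha(Z)-H(Z)\|\le\|H_\alpha(Y)-H(Y)\|+2W_2(\nu_h,\mu).
\]
Combining these two bounds with \eqref{eq:comp} and \eqref{eq:nu} proves the first claim.

Now assume \eqref{eq:rem} near $0$. Its left side is always at most $2\|v\|_c$, so it holds for all $v$ with a larger constant. Taking $v=\sqrt\alpha\,y$ and using the homogeneity of $H$ gives $\|H_\alpha(y)-H(y)\|_c\le C\alpha^{1/4}\|y\|_c^{3/2}$. It remains to show that $\E\|Y\|_c^3<\infty$.

Start \eqref{eq:Z} at $Z_0=0$ and unroll it as in \eqref{eq:unroll}. This gives $Z_k=\sum_{j<k}p_{kj}H(Z_j)+V_k$, where $V_k$ has the law of $c_kN_0$ for some $c_k\in[0,1]$. Put $m=(\E\|N_0\|_c^3)^{1/3}$. Minkowski's inequality and induction on $k$ give
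\[
\big(\E\|Z_k\|_c^3\big)^{1/3}\le\gamma\,\frac{m}{1-\gamma}+m=\frac{m}{1-\gamma}.
\]
By Fatou's lemma, this bound passes to the weak limits $k\to\infty$ and then $h\to0$. So $\E\|Y\|_c^3<\infty$, and $W_2(\mu_\alpha,\mu)=\mathcal O(\alpha^{1/4})$. The bound on the bias follows from $\|\E[Y^{(\alpha)}]-\E[Y]\|_c\le W_2(\mu_\alpha,\mu)$. \qed

\end{document}
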